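# Online Classifier Two-Sample Tests Under Arbitrary Drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deployed model can be monitored for covariate shift by training a discriminator online to tell source examples from target examples, and scoring it on each example before the update. Such a detector has power only if the discriminator becomes accurate. When the target drifts arbitrarily, general online learning theory guarantees this only for classes of finite Littlestone dimension, which excludes even thresholds. We show that this restriction is unnecessary. For every model class and every unknown source, if the drift does not react to the monitor, the minimax regret of an online discriminator with a source reference sample is exactly the mean of the batch two-sample statistic under no shift. If the drift reacts with a delay of $n$ steps, the minimax regret over $T$ steps for classes of VC dimension $d\ge3$ is $\Theta(\min\{T,\sqrt{dT}+dT/(n+1)\})$, with no logarithmic factors. As a consequence, one online discriminator detects every shift of order $\sqrt{d/w}+d/(n+1)$ in every window of $w$ steps, at a prescribed false positive rate. Our lower bound shows that a fast-reacting drift can hide from every online discriminator, even when retraining would separate the two samples perfectly.

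## 1. Introduction

The inputs of a deployed model rarely stay as they were during training. They may change abruptly, drift, change back, or respond to the system's own behavior. Classifier two-sample tests detect such changes in high dimensions by checking whether a discriminator separates source from target examples better than chance (Lopez-Paz & Oquab, 2017; Kim et al., 2021).

Jang et al. (2022) adapted these tests to streams. Their detector scores each new source and target example, trains on both, and raises an alarm when its accuracy in a sliding window is far from $1/2$. It needs no held-out set and no retraining for each window.

Their bound on the false negative rate *assumes* that the online discriminator has nontrivial accuracy. They motivate the assumption with a VC bound. That bound concerns empirical risk minimization on an i.i.d. sample, so it leaves the central question open:

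> If some model in the class separates the current window from the source, can a discriminator that predicts before it trains do nearly as well, however the target drifts?

Standard theory suggests that it cannot. Online classification of arbitrary sequences is governed by the Littlestone dimension (Littlestone, 1988; Ben-David et al., 2009; Alon et al., 2021). This dimension is infinite for thresholds, linear classifiers and neural networks.

However, shift detection has extra structure: the examples of one label, the source, are i.i.d. We show that this suffices, although the source distribution is unknown and the target examples are arbitrary. The only obstacle is feedback from recent source examples to the target, and we determine its cost up to a constant factor.

**Contributions.** We formulate online discrimination under drift and give two discriminators (Section 3). We then prove the following (Section 4).

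- Without feedback, we find the exact minimax regret for every bounded model class and every source. It is attained with a linear-size reference sample and three calls to an optimization oracle per step (Theorem 4.2).
- With feedback delay $n$, we find the minimax regret for VC classes up to a constant factor (Theorem 4.5 and Corollary 4.8). The algorithm does not need to know $n$.
- We obtain a sliding-window detector whose false negative bound makes no assumption on the trained discriminator (Theorem 4.6).
- We construct shifts of order $d/(n+1)$ on which the advantage of every online discriminator is exponentially small in $d$ (Theorem 4.7).

**Online training vs. retraining.** A detector that refits on each window detects shifts of order $\sqrt{d/w}$ (Kifer et al., 2004). Our results show that, in the worst case over VC classes, online training matches this accuracy exactly when the delay is at least of order $\sqrt{dw}$. The required delay can thus be much shorter than the window.

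## 2. Related Work

**Classifier two-sample tests.** Kim et al. (2021) analyze the power of accuracy tests. Gerber et al. (2023) prove that such tests are minimax optimal, or nearly so, for several families of distributions. Both consider two i.i.d. samples.

**Sequential hypothesis testing.** Tests by betting also score each example before training on it. Shekhar & Ramdas (2023) derive power from the regret of a prediction strategy. Podkopaev & Ramdas (2023) prove consistency assuming that the learned classifiers beat chance on average. Ramdas (2026) gives log-optimal two-sample tests for arbitrary pairs of laws. We study which finite-sample regret is attainable when the target has no fixed law.

**Online learning beyond the worst case.** VC dimension is known to suffice when all covariates are i.i.d. (Lazaric & Munos, 2009; Wu et al., 2024), or when all have bounded density relative to a base measure (Haghtalab et al., 2021). Our target examples satisfy neither condition.

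**Adversarial injections.** The closest model is that of Goel et al. (2023), in which a learner may abstain on points injected into an i.i.d. stream. They obtain VC-based guarantees for a known distribution through shattering potentials. Edelman & Goel (2026), Yu & Blanchard (2026) and Blanchard et al. (2026) treat unknown distributions, and Montasser (2026) studies the agnostic case. There, the learner is not told which points are clean, and the goal is to trade mistakes against abstentions. We share with this work the idea of measuring progress by how a class behaves on i.i.d. points.

**Techniques.** Our first discriminator builds on Cover (1965) and on random playout (Rakhlin et al., 2012). The second uses chaining (Cesa-Bianchi & Lugosi, 1999) and the density of one-inclusion graphs (Haussler et al., 1994; Haussler, 1995). We pass from leave-one-out bounds to high-probability bounds by reverse martingales, as do Aden-Ali et al. (2023). The aggregation over windows adapts Daniely et al. (2015).

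## 3. Online Discrimination Under Drift

### 3.1. Problem Formulation

At step $t$ we observe a source example $x_t$ and a target example $x'_t$ in a space $\mathcal X$. The source examples are i.i.d. from an unknown distribution $\mathcal S$.

The target has **delay** $n\in\{0,1,\dots,\infty\}$ if there is a random element $\omega$, independent of all source examples, such that each $x'_t$ is a function of $(\omega,x_1,\dots,x_{t-n-1})$. This function may depend on $\mathcal S$ and on our algorithm. The environment can therefore react to everything a deterministic monitor has seen or done, except in the last $n$ steps. The case $n=\infty$ covers every target process that is independent of the source examples, with any drift and any temporal dependence.

An **online discriminator** chooses $g_t:\mathcal X\to[0,1]$ from the observations before step $t$. We read $g_t(x)$ as the probability of predicting "target". Let $\mathcal H$ be a nonempty class of measurable functions $\mathcal X\to[0,1]$, taken countable to avoid measurability issues. For an interval $I$ of steps, define

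$$G_I=\sum_{s\in I}\big(g_s(x'_s)-g_s(x_s)\big),\qquad \Delta_I=\sup_{h\in\mathcal H}\sum_{s\in I}\big(h(x'_s)-h(x_s)\big).$$

The online accuracy on $I$ is $\frac12+\frac{G_I}{2|I|}$. The best accuracy in hindsight is $\frac12+\frac{\Delta_I}{2|I|}$. We call $\Delta_I-G_I$ the **regret**, and drop the subscript when $I=[T]=\{1,\dots,T\}$.

Whenever we mention VC dimension, $\mathcal H$ is $\{0,1\}$-valued and $d\ge1$. We write $Y_t$ for the multiset $\{x'_1,\dots,x'_t\}$ and $+$ for multiset union. The letter $C$ denotes universal constants that may change from line to line.

### 3.2. Algorithm Overview

Both discriminators keep a smoothed version of $\Delta$. They score $x$ by how much this statistic would rise if $x$ were added as a target example. A target example then earns exactly the increase that it causes. It remains to control the scores of source examples, which we can do because they are i.i.d.

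The **playout discriminator** smooths by filling in the future with source examples. It takes $2T$ additional source examples $\tilde x_1,\dots,\tilde x_T,z_1,\dots,z_T$, for instance from the training set. Let

$$F(Y)=\sup_{h\in\mathcal H}\Big(\sum_{y\in Y}h(y)-\sum_{i=1}^T h(\tilde x_i)\Big),\qquad P_t=\{z_1,\dots,z_T,x_1,\dots,x_t\}.$$

With $Z$ a sample of size $T-t$ drawn without replacement from the multiset $P_{t-1}$, it uses

$$g_t(x)=\mathbb E_Z\big[F(Y_{t-1}+Z+x)-F(Y_{t-1}+Z)\big]\in[0,1].\tag{1}$$

This construction relies on order $T$ source examples that the environment has not seen. Our second discriminator needs far fewer. It sorts the models into a tree according to their labels on the source examples. The coarse levels of the tree are controlled by uniform convergence, which feedback cannot disturb. Hidden examples are needed only to bound how often a new source example splits a leaf into two competitive halves.

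### 3.3. Algorithm Details

**Tree discriminator.** Let $\mathcal H$ have VC dimension at most $d$. Fix a horizon $T$ and $\delta\in(0,1)$, and put $D=d+\lceil\ln(3/\delta)\rceil$. If $T\le D$, use $g_t=0$. Otherwise let $K$ be the least integer with $2^KD\ge T$, and set

$$t_0=0,\qquad t_k=2^kD,\qquad \eta_k=2^{(k-K)/2}\qquad(1\le k\le K).$$

*Epoch* $k$ consists of the steps in $(t_{k-1},t_k]\cap[T]$.

Given a multiset $Y$ and a set of indices $I\subseteq[T]$, give each model the score

$$\sigma(h)=\sum_{y\in Y}h(y)-\sum_{i\in I}h(x_i).$$

The nodes at level $k\in\{0,\dots,K\}$ are the equivalence classes of $\mathcal H$ under agreement on $\{x_i:i\in I,\ i\le t_k\}$. They form a tree by inclusion. A leaf $c$, at level $K$, has value $V(c)=\max_{h\in c}\sigma(h)$. A node $u$ at level $k-1$ has value

$$V(u)=\frac1{\eta_k}\ln\sum_{u'\text{ child of }u}e^{\eta_kV(u')}.$$

Let $\Psi(Y,I)$ be the value of the root. The discriminator is

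$$g_t(x)=\Psi(Y_{t-1}+x,[t-1])-\Psi(Y_{t-1},[t-1])\in[0,1].\tag{2}$$

**Sequential detection algorithm.** Let $W$ be the largest power of two that is at most the window size $w$. A *dyadic interval* is $J=(i\ell,(i+1)\ell]$, where $i\ge0$ is an integer and $\ell\le W$ is a power of two. Each $J$ runs its own tree discriminator $g^J$ on the data in $J$, with horizon $\ell$ and failure probability $\delta\ell/(4W)$. It also has a rate $\lambda_J=1/(4\sqrt\ell)$ and a weight $\nu_J$, initially $(\ell/W)^2$.

> **Algorithm 1** Sliding-window test with an online discriminator
>
> **Input:** class $\mathcal H$, window size $w$, level $\alpha$, failure probability $\delta$
>
> For each step $t$:
> 1. Form $g_t$ by (3), and score $x_t$ and $x'_t$.
> 2. If $t\ge w$ and $G_{(t-w,t]}\ge\sqrt{2w\ln(1/\alpha)}$, raise an alarm.
> 3. Update $\nu_J$ and $g^J$ for each dyadic $J\ni t$.

**Step 1. Prediction.** We average the $1+\log_2W$ active discriminators:

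$$g_t=\frac{\sum_{J\ni t}\lambda_J\nu_J\,g^J_t}{\sum_{J\ni t}\lambda_J\nu_J}.\tag{3}$$

**Step 2. Detection.** The alarm compares the accuracy in the window with chance. It uses only scores that were computed before the corresponding updates.

**Step 3. Update.** Let $R_{J,t}=\big(g^J_t(x'_t)-g^J_t(x_t)\big)-\big(g_t(x'_t)-g_t(x_t)\big)$. We multiply $\nu_J$ by $1+\lambda_JR_{J,t}$ and pass the new pair to $g^J$.

## 4. Theoretical Guarantees

We begin with validity, which holds whatever happened before the window (see Appendix A.1 for a proof).

**Theorem 4.1 (False positive rate).** *Suppose that for each $s\in(t-w,t]$, the law of $x'_s$ given the observations before step $s$ is $\mathcal S$. Then Algorithm 1 raises an alarm at step $t$ with probability at most $\alpha$.*

Next, we consider drift without feedback. Let $\mathcal R_T(\mathcal S)$ be the mean of $\Delta$ when the target is an independent i.i.d. sample from $\mathcal S$. This is the amount by which a batch fit overfits when there is no shift. It is also exactly the cost of predicting online under arbitrary drift (see Appendix A.2).

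**Theorem 4.2 (Exact regret without feedback).** *Let $\mathcal H$ be any class of $[0,1]$-valued functions. For every $\mathcal S$ and every target with delay $\infty$, the playout discriminator satisfies*

$$\mathbb E[\Delta-G]=\mathcal R_T(\mathcal S).$$

*With probability at least $1-\delta$, it satisfies $\Delta-G\le\mathcal R_T(\mathcal S)+5\sqrt{T\ln(2/\delta)}$. No online discriminator has smaller worst-case expected regret, even if it knows $\mathcal S$.*

Replacing the expectation in (1) by one draw of $Z$ per step leaves the expected regret unchanged. Each step then takes three evaluations of $F$.

We now allow feedback and analyze the tree discriminator. Fix $t$ in epoch $k$, and consider the tree for $(Y_{t-1},[t-1])$. Let $c^j$ be the level-$j$ ancestor of a leaf $c$. Define a probability distribution on the leaves by

$$p_c=\prod_{j=1}^K\exp\big(\eta_j(V(c^j)-V(c^{j-1}))\big).\tag{4}$$

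Let $h_u$ be the first maximizer of $\sigma$ in node $u$, in a fixed enumeration of $\mathcal H$. For $b\in\{0,1\}$, let $v_c^b=\max\{\sigma(h):h\in c,\ h(x_t)=b\}$, with $\max\emptyset=-\infty$. Set

$$\theta_c=e^{-\eta_k|v_c^0-v_c^1|},\qquad s_t=\sum_cp_c\theta_c,\qquad q_t=\sum_{j=1}^k\eta_j\sum_cp_c\,\big|h_c(x_t)-h_{c^{j-1}}(x_t)\big|.$$

Here $s_t$ measures the mass of the leaves that $x_t$ splits into competitive halves. The term $q_t$ measures disagreement at $x_t$ within nodes. These are the only two sources of regret (see Appendix A.3).

**Lemma 4.3.** *Let $\Psi_t=\Psi(Y_t,[t])$. For all data and all $t$ in epoch $k$,*

$$\Psi_t-\Psi_{t-1}\le g_t(x'_t)-g_t(x_t)+C\,(q_t+s_t/\eta_k).$$

The next lemma says that few source examples could have caused a large split by arriving last (see Appendix A.4).

**Lemma 4.4.** *Let $t$ be in epoch $k$. For $i\in(t_{k-1},t]$, let $s_t^{(i)}$ be the value of $s_t$ when $x_i$ and $x_t$ are exchanged and $Y_{t-1}$ is held fixed. For all data, $\sum_is_t^{(i)}\le Cd$.*

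Delay makes the recent source examples exchangeable given the target history. Lemma 4.4 therefore yields a splitting cost of order $d/(n+1)$ per step, and gives our main upper bound (see Appendix A.5).

**Theorem 4.5 (Regret with feedback).** *Let $\mathcal H$ have VC dimension at most $d$. For every $\mathcal S$, every $n$ and every target with delay $n$, the tree discriminator satisfies*

$$\Delta-G\le C\Big(\sqrt{(d+\ln(1/\delta))\,T}+\frac{dT}{n+1}\Big)$$

*with probability at least $1-\delta$. The same bound holds for $\mathbb E[\Delta-G]$.*

Algorithm 1 extends this guarantee to every window, with no dependence on how long it has been running (see Appendix A.6).

**Theorem 4.6 (False negative rate).** *Under the assumptions of Theorem 4.5, fix $t\ge w$ and let $I=(t-w,t]$.*

*(a) With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\Delta_I-G_I\le C\Big(\sqrt{(d+\ln(1/\delta))\,w}+\frac{dw}{n+1}\Big).$$

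*(b) Let $\mathcal T_s$ be the law of $x'_s$ given the observations before step $s$, and let $\bar{\mathcal T}=\frac1w\sum_{s\in I}\mathcal T_s$. Suppose that some fixed $h\in\mathcal H$ satisfies, almost surely,*

$$\mathbb E_{\bar{\mathcal T}}h-\mathbb E_{\mathcal S}h\ \ge\ C\Big(\sqrt{\frac{d+\ln(1/(\alpha\delta))}{w}}+\frac d{n+1}\Big)$$

*for a sufficiently large universal $C$. Then Algorithm 1 raises an alarm at step $t$ with probability at least $1-2\delta$.*

Finally, we show that the feedback term is necessary (see Appendix A.7).

**Theorem 4.7 (Hidden shifts).** *Let $r,T\ge1$ and $n\ge0$ be integers, let $\epsilon\in(0,1]$ and $\gamma>0$, and put $\tau=\mathbb P[\mathrm{Binomial}(n,\epsilon)\ge r]$. There are a class of VC dimension at most $2r+1$, a randomly chosen source, and a target with delay $n$ with the following properties.*

*(a) Always $\Delta\ge0$. Outside an event of probability at most $\gamma$, we have $\Delta\ge M$, where $M\sim\mathrm{Binomial}(T,\epsilon)$.*

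*(b) Every online discriminator, including a randomized one, satisfies for all $\alpha\in(0,1)$*

$$\mathbb E\,G\le\epsilon\tau T+\gamma,\qquad \mathbb P\big[G\ge\sqrt{2T\ln(1/\alpha)}\big]\le\alpha+T\tau+\gamma.$$

If $n<r$, we may take $\epsilon=1$, and then $\tau=0$. With high probability some model separates the samples perfectly, yet every online discriminator is essentially at chance.

For general $n$, the choice $\epsilon=\min\{1,r/(e^2(n+1))\}$ gives $\tau\le(en\epsilon/r)^r\le e^{-r}$. Take $T=w$ and $r\ge\ln(w/\alpha)$. This shift then triggers the alarm of Algorithm 1 with probability at most $2\alpha+\gamma$, whichever discriminator replaces (3).

Combining the upper and lower bounds gives the minimax rate (see Appendix A.8).

**Corollary 4.8 (Minimax regret).** *For all $d\ge3$, $T\ge1$ and $n\in\{0,1,\dots,\infty\}$,*

$$\sup_{\mathrm{VC}(\mathcal H)\le d}\ \inf_{g}\ \sup_{\mathcal S,\ \text{target with delay }n}\mathbb E[\Delta-G]=\Theta\Big(\min\Big\{T,\ \sqrt{dT}+\frac{dT}{n+1}\Big\}\Big),$$

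*with universal constants.*

## 5. Conclusion

An online discriminator can match retraining under arbitrary drift, with no condition on Littlestone dimension. Without feedback this holds exactly, for every class and source. With feedback delay $n$, the additional loss in accuracy is of order $d/(n+1)$ in the worst case.

Our results have limits. They do not concern gradient descent, and in general the discriminator must leave the model class (Appendix B.1). The tree can have order $(T/d)^d$ leaves, so an efficient algorithm for the optimal rate under feedback remains open. The lower bound uses a specially constructed class. We also leave open the case in which alarms are visible at once but the source examples stay private.

## A. Proofs

We use the inequalities of Azuma–Hoeffding and McDiarmid, and the following facts.

**(F1)** (Haussler et al., 1994.) If $A\subseteq\{0,1\}^m$ has VC dimension at most $d$, then at most $d|A|$ unordered pairs in $A$ differ in exactly one coordinate.

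**(F2)** (Blumer et al., 1989, applied to symmetric differences.) Let $\mathcal H$ have VC dimension at most $d$, and let $m\ge d$ and $u>0$. With probability at least $1-e^{-u}$, all $h,h'\in\mathcal H$ that agree on $x_1,\dots,x_m$ satisfy

$$\mathcal S(h\ne h')\le C\,\frac{d\ln(2em/d)+u}{m}.$$

**(F3)** If $\zeta\in[0,1]$, then $\mathbb E[e^\zeta\mid\mathcal G]\le\exp(2\,\mathbb E[\zeta\mid\mathcal G])$ for any $\sigma$-field $\mathcal G$, because $e^\zeta\le1+2\zeta$.

### A.1. Proof of Theorem 4.1

Given the observations before step $s$, the function $g_s$ is fixed, and both $x_s$ and $x'_s$ have law $\mathcal S$. The terms of $G_{(t-w,t]}$ are therefore martingale differences in $[-1,1]$. Azuma's inequality gives the claim. □

### A.2. Proof of Theorem 4.2

If the target is an independent i.i.d. sample from $\mathcal S$, every discriminator has $\mathbb EG=0$. Its expected regret is then $\mathcal R_T(\mathcal S)$, which proves the lower bound.

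For the upper bound, condition on the target sequence. Let $A(Y,j,P)$ be the mean of $F(Y+Z)$ over samples $Z$ of size $j$ drawn without replacement from $P$. Put $U_t=A(Y_t,T-t,P_t)$, so that $U_0=F(P_0)$ and $U_T=F(Y_T)$. Define

$$\xi_t=g_t(x'_t)-g_t(x_t)-(U_t-U_{t-1}).$$

With $j=T-t$, definition (1) gives

$$\xi_t=\big[A(Y_t,j,P_{t-1})-A(Y_t,j,P_t)\big]+\big[A(Y_{t-1},j+1,P_{t-1})-A(Y_{t-1}+x_t,j,P_{t-1})\big].$$

In each bracket, the two random arguments of $F$ can be coupled to differ by the replacement of at most one point. Hence $|\xi_t|\le2$.

Let $\mathcal G_t$ be generated by the $\tilde x_i$, the multiset $P_t$, and $x_{t+1},\dots,x_T$. These $\sigma$-fields decrease in $t$, and $\xi_t$ is $\mathcal G_{t-1}$-measurable. Given $\mathcal G_t$, the point $x_t$ is a uniform element of $P_t$. The first bracket therefore has conditional mean zero. Both terms of the second have conditional mean $A(Y_{t-1},j+1,P_t)$. So the $\xi_t$ are martingale differences in reverse time.

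Telescoping gives

$$\Delta-G=\big[\Delta-F(Y_T)+F(P_0)\big]-\sum_{t=1}^T\xi_t.$$

The variables $\Delta$ and $F(Y_T)$ have the same law, so the bracket has mean $\mathbb EF(P_0)=\mathcal R_T(\mathcal S)$. This proves the identity.

The bracket changes by at most $1$ when one $x_i$ or $z_i$ changes, and by at most $2$ when one $\tilde x_i$ changes. By McDiarmid's inequality, it exceeds its mean by more than $\sqrt{3T\ln(2/\delta)}$ with probability at most $\delta/2$. By Azuma's inequality, $-\sum_t\xi_t>\sqrt{8T\ln(2/\delta)}$ with probability at most $\delta/2$. Finally, $\sqrt3+\sqrt8<5$. □

### A.3. Proof of Lemma 4.3

**Stability of the tree.** Fix a tree with index set $I\subseteq[t_k]$. Let $\Phi(v)$ be the root value as a function of the vector $v$ of leaf values. Every node value is nondecreasing in $v$ and commutes with adding a constant, so it is $1$-Lipschitz in $\|\cdot\|_\infty$.

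By the chain rule, $\nabla\Phi(v)$ is the distribution $p(v)$ in (4). Write $p^{(j)}_c(v)$ for its $j$th factor, the probability of moving from $c^{j-1}$ to $c^j$. No branching occurs after level $k$, so this factor is $1$ for $j>k$, and we identify leaves with level-$k$ nodes. Since $\sum_{j\le k}\eta_j\le4\eta_k$, the condition $\|v'-v\|_\infty\le\rho$ implies

$$\Big|\ln\frac{p_c^{(j)}(v')}{p_c^{(j)}(v)}\Big|\le2\eta_j\rho,\qquad \Big|\ln\frac{p_c(v')}{p_c(v)}\Big|\le8\eta_k\rho.\tag{5}$$

We also use *merging*. Two siblings at level $k$ with values $y,y'$ can be replaced by one node with value $\eta_k^{-1}\ln(e^{\eta_ky}+e^{\eta_ky'})$. This preserves all other node values and adds the two leaf probabilities.

**The cost of splitting.** Take the tree for $(Y_{t-1},[t-1])$, with leaf values $v$. Let $a_c=1$ if some maximizer of $\sigma$ in $c$ has $h(x'_t)=1$, and let $a_c=0$ otherwise. Define $b_c$ in the same way for $x_t$. Since scores are integers,

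$$g_t(x'_t)=\Phi(v+a)-\Phi(v),\qquad g_t(x_t)=\Phi(v+b)-\Phi(v).$$

Step $t$ splits $c$ into at most two siblings at level $k$, according to $h(x_t)$. The half with $h(x_t)=b_c$ contains a maximizer, and its new value is at most $v_c+a_c-b_c$. The other half has new value at most

$$v_c-|v_c^0-v_c^1|+1\le(v_c+a_c-b_c)+2-|v_c^0-v_c^1|.$$

Merging the halves and using $\eta_k\le1$ gives a value of at most $v_c+a_c-b_c+\kappa_c$, where $\kappa_c=e^2\theta_c/\eta_k$. Apply the mean value theorem and (5) with $\rho=1+e^2/\eta_k$ to get

$$\Psi_t\le\Phi(v+a-b+\kappa)\le\Phi(v+a-b)+Cs_t/\eta_k.\tag{6}$$

**The second-order term.** We have

$$\Phi(v+a-b)-\Phi(v)-\big(g_t(x'_t)-g_t(x_t)\big)=\int_0^1\big\langle p(v+yb)-p(v+a-yb),\,b\big\rangle\,dy.\tag{7}$$

Both arguments of $p$ are within distance $1$ of $v$. It thus suffices to show that $|\langle p(v')-p(v),b\rangle|\le C(q_t+s_t)$ whenever $\|v'-v\|_\infty\le1$.

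Let $p^{[j]}$ be the leaf distribution that uses the factors of $v'$ at levels up to $j$ and those of $v$ afterwards. Then $p^{[0]}=p(v)$ and $p^{[k]}=p(v')$. By (5),

$$|p_c^{[j]}-p_c^{[j-1]}|\le C\eta_jp_c.$$

The two distributions give the same mass to each node at level $j-1$. We may therefore subtract from $b_c$ any function of $c^{j-1}$, and obtain

$$\big|\langle p^{[j]}-p^{[j-1]},b\rangle\big|\le C\eta_j\sum_cp_c\,|b_c-h_{c^{j-1}}(x_t)|.$$

If $b_c\ne h_c(x_t)$, then $v_c^0=v_c^1$ and $\theta_c=1$. Hence

$$|b_c-h_{c^{j-1}}(x_t)|\le\theta_c+|h_c(x_t)-h_{c^{j-1}}(x_t)|.$$

Summing over $j\le k$ gives the required bound. The lemma follows from (6), (7) and $\Psi_{t-1}=\Phi(v)$. □

### A.4. Proof of Lemma 4.4

Let $\pi$ be the leaf distribution of the *full* tree, for $(Y_{t-1},[t])$. Its leaves correspond to the label vectors of $\mathcal H$ on $x_1,\dots,x_t$.

The construction is symmetric in the source examples of one epoch. Thus $s_t^{(i)}=\sum_cp_c\theta_c$, where $v$, $p$ and $\theta$ are computed in the *reduced* tree, for $(Y_{t-1},[t]\setminus\{i\})$, with $x_i$ as the new point.

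A reduced leaf $c$ has $\theta_c>0$ exactly when it is the union of two full leaves $u,u'$ that differ only in coordinate $i$. These are siblings at level $k$, with values $v_c^0$ and $v_c^1-1$.

Merging all such pairs turns the full tree into the reduced tree, with leaf values within $1+\eta_k^{-1}\ln2$ of $v$. By (5), $p_c\le C(\pi_u+\pi_{u'})$. Moreover,

$$\frac{\min(\pi_u,\pi_{u'})}{\max(\pi_u,\pi_{u'})}=e^{-\eta_k|v_c^0-v_c^1+1|}\ge\theta_c/e.$$

Hence $p_c\theta_c\le C\min(\pi_u,\pi_{u'})$.

Call a pair of full leaves an *edge* if they differ in exactly one coordinate. Sum over $i$, and apply (F1) to each set $\{u:\pi_u>y\}$:

$$\sum_is_t^{(i)}\le C\sum_{\text{edges }\{u,u'\}}\min(\pi_u,\pi_{u'})\le C\int_0^1d\,\big|\{u:\pi_u>y\}\big|\,dy=Cd.\qquad\square$$

### A.5. Proof of Theorem 4.5

If $T\le D$, the regret is at most $T\le\sqrt{DT}$. Otherwise $T\le t_K<2T$. Since $\Psi_0=0$ and $\Psi_T\ge\Delta$, Lemma 4.3 gives

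$$\Delta-G\le C\sum_{t=1}^Tq_t+C\sum_{k=1}^K\frac1{\eta_k}\sum_{t\in\text{epoch }k}s_t.\tag{8}$$

Let $\mathcal F_t$ be generated by $(\omega,x_1,\dots,x_t)$, and let $L=\ln(3/\delta)\le D$.

**The terms $q_t$.** For $0\le j<K$, let $\rho_j$ be the supremum of $\mathcal S(h\ne h')$ over pairs that agree on $x_1,\dots,x_{t_j}$. Apply (F2) with $u=j+L$ for each $j\ge1$, and use $d\ln(D/d)\le D$. With probability at least $1-\delta/3$,

$$\rho_j\le C(j+1)2^{-j}\qquad\text{for all }0\le j<K.$$

Integrating the tail in (F2) gives the same bound on $\mathbb E\rho_j$.

The models $h_c$ and $h_{c^{j-1}}$ agree on $x_1,\dots,x_{t_{j-1}}$. They and $p$ are $\mathcal F_{t-1}$-measurable, and $x_t$ is independent of $\mathcal F_{t-1}$. On the event above,

$$\mathbb E[q_t\mid\mathcal F_{t-1}]\le\sum_{j=1}^K\eta_j\rho_{j-1}\le C2^{-K/2}\sum_{j\ge1}j2^{-j/2}\le C\sqrt{D/T}.$$

Since $q_t/4\in[0,1]$, (F3) and Markov's inequality give

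$$\sum_tq_t\le2\sum_t\mathbb E[q_t\mid\mathcal F_{t-1}]+4L$$

with probability at least $1-\delta/3$. Therefore $\sum_tq_t\le C\sqrt{DT}$ with probability at least $1-2\delta/3$. The same bound holds in expectation.

**The terms $s_t$.** Fix an epoch $k$. Cut it into consecutive blocks $B_1,B_2,\dots$ of $m=\lfloor n/2\rfloor+1$ steps, the last possibly shorter. If $n=\infty$, use one block. Put

$$a_1=t_{k-1},\qquad a_l=t_{k-1}+(l-2)m\quad(l\ge2).$$

For $t\in B_l$ we have $t-a_l\le n+2$. The multiset $Y_{t-1}$ depends only on $\omega$ and $x_1,\dots,x_{t-n-2}$, so it is $\mathcal F_{a_l}$-measurable. This is the only use of the delay.

Fix $l$, and write $a=a_l$. Let $\mathcal G_t$ be generated by $\mathcal F_a$, the multiset $\{x_{a+1},\dots,x_t\}$, and $x_{t+1},\dots,x_T$. For $t\in B_l$, exchangeability and Lemma 4.4 give

$$\mathbb E[s_t\mid\mathcal G_t]=\frac1{t-a}\sum_{i=a+1}^ts_t^{(i)}\le\mu_t:=\min\Big\{1,\frac{Cd}{t-a}\Big\}.$$

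For $t'>t$ in $B_l$, the variable $s_{t'}$ is $\mathcal G_t$-measurable, by symmetry within the epoch. Applying (F3) repeatedly, starting with the first step of the block, gives

$$\mathbb E\Big[\exp\sum_{t\in B_l}s_t\ \Big|\ \mathcal F_{a_l}\Big]\le\exp\Big(2\sum_{t\in B_l}\mu_t\Big).$$

The sum over $B_l$ is $\mathcal F_{a_{l+2}}$-measurable. These bounds therefore multiply over the odd blocks, and also over the even blocks. By Cauchy–Schwarz, with sums over the whole epoch,

$$\mathbb E\exp\Big(\frac12\sum_ts_t\Big)\le\exp\Big(\sum_t\mu_t\Big).$$

The first block contributes at most $Cd(1+\ln(t_k/d))\le CkD$ to $\sum_t\mu_t$. In later blocks, $t-a_l>m\ge(n+1)/2$. By Markov's inequality, with probability at least $1-e^{-k}\delta/3$,

$$\sum_{t\in\text{epoch }k}s_t\le2\sum_t\mu_t+2(k+L)\le C\Big(kD+\frac{d\,t_k}{n+1}\Big).$$

This also holds in expectation, since $\mathbb Es_t\le\mu_t$.

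**Summing.** The failure probabilities total at most $\delta$. The second term of (8) is at most

$$C\sum_{k=1}^K2^{(K-k)/2}\Big(kD+\frac{d\,2^kD}{n+1}\Big)\le C\Big(\sqrt{Dt_K}+\frac{d\,t_K}{n+1}\Big).$$

The theorem follows from $t_K<2T$ and $D\le C(d+\ln(1/\delta))$. □

### A.6. Proof of Theorem 4.6

Since $|\lambda_JR_{J,s}|\le1/2$, all weights stay positive. By (3), $\sum_{J\ni s}\lambda_J\nu_JR_{J,s}=0$. Hence the total weight of the dyadic intervals inside any dyadic interval of length $W$ never changes. It equals $\sum_\ell(W/\ell)(\ell/W)^2\le2$, where $\ell$ ranges over powers of two up to $W$.

For $J$ of length $\ell$, the inequality $\ln(1+y)\ge y-y^2$ on $[-1/2,1/2]$ now gives

$$\ln2\ge2\ln(\ell/W)+\lambda_J\sum_{s\in J}R_{J,s}-\frac14.$$

Therefore

$$\sum_{s\in J}R_{J,s}\le4\sqrt\ell\,\big(1+2\ln(W/\ell)\big).\tag{9}$$

The maximal dyadic intervals inside $I$ partition $I$, with at most two of each length. On each of them the target still has delay $n$, once the earlier source examples are absorbed into $\omega$. Theorem 4.5 thus applies to all of them, with total failure probability at most $2\sum_\ell\delta\ell/(4W)\le\delta$.

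Since $\Delta_I\le\sum_J\Delta_J$ over this partition, (9) yields

$$\Delta_I-G_I\le C\sum_\ell\Big(\sqrt{\ell\Big(d+\ln\frac{4W}{\delta\ell}\Big)}+\sqrt\ell\,\ln\frac W\ell+\frac{d\ell}{n+1}\Big).$$

Writing $\ell=W2^{-j}$ and summing over $j\ge0$ proves (a).

For (b), Azuma's inequality gives, with probability at least $1-\delta$,

$$\Delta_I\ge\sum_{s\in I}\big(h(x'_s)-h(x_s)\big)\ge w\big(\mathbb E_{\bar{\mathcal T}}h-\mathbb E_{\mathcal S}h\big)-\sqrt{2w\ln(1/\delta)}.$$

Together with (a), this gives $G_I\ge\sqrt{2w\ln(1/\alpha)}$ when the constant in (b) is large enough. □

### A.7. Proof of Theorem 4.7

We arrange that any $r+1$ target points hold shares of a message describing the target points before them. This keeps the VC dimension small. The environment makes unseen source points hold valid shares too, so that a new source point looks exactly like a new target point.

**The class.** Fix an integer $N>\max\{r,2T^2/\gamma\}$. Call the elements of $[N]$ *names*, and its subsets of size $r+1$ *groups*. A point of $\mathcal X$ is either a special point $\bot$ or a pair $(a,f)$. Here $a$ is a name, and $f$ assigns an infinite binary string $f(B)$ to each group $B\ni a$.

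Given $r+1$ points whose names form a group $B$, their *message* is the bitwise XOR of their strings at $B$. A *cell* of depth $\ell$ is the set of all points with a given name and given first $\ell$ bits of each string.

There are countably many tuples $(Q_1,\dots,Q_{j-1},a)$ consisting of cells followed by a name. Give each a distinct integer $m$ exceeding the depths of its cells, and the codeword $\langle Q_1,\dots,Q_{j-1},a\rangle=1^m0$. No codeword is a prefix of another.

Consider a finite, possibly empty, sequence of cells $Q_1,\dots,Q_k$ with distinct names $a_1,\dots,a_k$, and put $\chi_j=\langle Q_1,\dots,Q_{j-1},a_j\rangle$. Call it a *chain* if, for each $j$:

1. the depth of $Q_j$ is the length of $\chi_j$;
2. any point of $Q_j$, together with any $r$ points from $r$ different later cells, has a message beginning with $\chi_j$.

Let $\mathcal H$ consist of the indicators of the sets $Q_1\cup\dots\cup Q_k$ over all chains. It is countable and contains $0$.

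**The VC dimension.** Points as in condition 2 determine $Q_1,\dots,Q_j$ in any chain that covers them. Indeed, they lie in $r+1$ different cells of that chain. The codeword of the earliest such cell is a prefix of their message, so it equals $\chi_j$. This identifies the first $j-1$ cells and the name and depth of the $j$th. The $j$th cell contains the given point with that name, so it equals $Q_j$.

Now let a finite set be shattered, and take a chain that covers it. No cell contains three of its points. Otherwise, choose the two whose strings agree to the smallest depth. Any model containing both contains them in a single cell, since they share a name, and that cell contains the third.

Suppose the set has at least $2r+2$ points. Then at least two lie before the last $r$ cells that meet the set. Call them $y,y'$, with the cell of $y'$ no later than that of $y$. Every model that contains $y$ and one chosen point from each of those last $r$ cells also contains $y'$. This contradicts shattering, so the VC dimension is at most $2r+1$.

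**The source.** Draw independent uniform strings $\phi_a(B)$ for all groups $B$ and all $a\in B$. Put $z_a=(a,\phi_a)$ and $z_\bot=\bot$. Draw all $A_t$ and $A'_t$ independently, each equal to $\bot$ with probability $1-\epsilon$ and to a uniform name otherwise. Let $x_t=z_{A_t}$. Given $\phi$, these examples are i.i.d. from a distribution $\mathcal S$.

**The target.** If $A'_t=\bot$, let $x'_t=\bot$. If $A'_t=a$, let $Q_1,\dots,Q_{k-1}$ be the cells recorded so far, and set

$$\chi=\langle Q_1,\dots,Q_{k-1},a\rangle,\qquad U_t=\{A'_s:s<t\}\cup\{A_s:s\le t-n-1\}.$$

Let $x'_t=(a,f)$, where, with $\chi$ padded by zeros,

$$f(B)=\begin{cases}\phi_a(B)&\text{if }B\cap U_t\ne\emptyset,\\[2pt] \chi\oplus\bigoplus_{b\in B\setminus\{a\}}\phi_b(B)&\text{otherwise.}\end{cases}\tag{10}$$

Record as $Q_k$ the cell containing $x'_t$ whose depth is the length of $\chi$. For each fixed $\phi$, this target has delay $n$.

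**Proof of (a).** With probability at least $1-2T^2/N\ge1-\gamma$, no name is drawn twice among the $2T$ draws. Assume this event.

Consider a group $B$ of target names whose earliest member is $a_j$. The point named $a_j$ uses the second case of (10) at $B$, and the later points use the first case. Their message therefore begins with $\chi_j$. All their cells have depth at least the length of $\chi_j$, so the same holds for any points in these cells.

Thus the recorded cells form a chain. It covers all $M$ target examples other than $\bot$. It covers no source example, because their names are different. Hence $\Delta\ge M$.

**Proof of (b).** Call $\phi_b(B)$ *revealed* by step $t$ if $b\in\{A_1,\dots,A_t\}$, or if $B$ contains one of $A'_1,\dots,A'_t$. Let $\mathcal G_t$ be generated by the discriminator's randomness, the draws $A_s,A'_s$ for $s\le t$, and the revealed strings. It determines all observations up to step $t$. Given $\mathcal G_t$, the unrevealed strings are independent and uniform.

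Call step $t$ *crowded* if at least $r$ of the draws $A_s$ with $t-n\le s<t$ are names. This event is in $\mathcal G_{t-1}$ and has probability at most $\tau$. Call a value *new* if it is $\bot$ or a name not drawn before step $t$.

Suppose step $t$ is not crowded and $a$ is a new name. We claim that, given $\mathcal G_{t-1}$, the function $f$ in (10) has the same law as $\phi_a$. There are three cases for a group $B\ni a$.

- If $B$ contains an earlier target name, then $f(B)=\phi_a(B)$, and this string is revealed.
- If $B$ meets $U_t$ but contains no earlier target name, then $f(B)=\phi_a(B)$, and this string is unrevealed.
- If $B$ does not meet $U_t$, then $\phi_a(B)$ is unrevealed. Since the step is not crowded, one of the $r$ names $b\in B\setminus\{a\}$ is new. Then $\phi_b(B)$ is unrevealed, so $f(B)$ is uniform.

Different groups involve disjoint strings, which proves the claim. It follows that

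$$\xi_t=\mathbb 1(t\text{ not crowded})\,\Big(g_t(x'_t)\,\mathbb 1(A'_t\text{ new})-g_t(x_t)\,\mathbb 1(A_t\text{ new})\Big)$$

is a martingale difference in $[-1,1]$. We have $G=\sum_t\xi_t$ unless a name repeats or some step is crowded. Azuma's inequality and a union bound give the probability bound.

For the expectation, consider the conditional mean of $g_t(x'_t)-g_t(x_t)$. At a step that is not crowded, it is at most the probability that $A'_t$ is not new, which is at most $2T/N$. At a crowded step it is at most $\epsilon$, because the contributions of $\bot$ cancel. Hence $\mathbb EG\le\epsilon\tau T+\gamma$. □

### A.8. Proof of Corollary 4.8

For the upper bound, use either $g_t=0$ or Theorem 4.5 with $\delta=1/2$.

For the term $\sqrt{dT}$, let $\mathcal H$ contain all subsets of $[d]$, and let both streams be independent and uniform. Then $\mathbb EG=0$ and $\mathbb E\Delta=\frac d2\mathbb E|X|$, where $X$ is the difference between the two counts of a fixed symbol.

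The variable $X$ is a sum of independent symmetric variables in $\{-1,0,1\}$. Its variance $v$ is at least $T/d$, and $\mathbb EX^4\le v+3v^2$. Hölder's inequality gives

$$\mathbb E|X|\ge\frac{v^{3/2}}{(v+3v^2)^{1/2}}\ge\frac12\min\{v,\sqrt v\}.$$

The expected regret is thus at least $\frac14\min\{T,\sqrt{dT}\}$.

For the feedback term, with $n$ finite, apply Theorem 4.7 with

$$r=\lfloor(d-1)/2\rfloor\ge d/4,\qquad \epsilon=\min\{1,\ r/(2n+2)\}.$$

Markov's inequality gives $\tau\le1/2$. Averaged over the source, the expected regret is at least $\epsilon T/2-\gamma(T+1)$, which is at least $\epsilon T/4$ for small $\gamma$. For each discriminator, some fixed source gives at least this average. Taking the larger of the two lower bounds completes the proof. □

## B. Additional Discussion

### B.1. The Discriminator Must Leave the Model Class

Let $\mathcal H$ be the root-to-leaf paths in an $N$-ary tree of depth $T$, a class of VC dimension $1$. Let $\mathcal S$ be a point mass outside the tree, and let the target descend along a uniformly random path. Then $\Delta=T$, and there is no feedback.

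Suppose $g_t$ is any function of the outputs of $k$ models chosen from the past. It scores $x'_t$ and $x_t$ equally unless one of these models contains $x'_t$, which has probability at most $k/N$. Hence $\mathbb EG\le kT/N$. Finite VC dimension therefore gives no guarantee for a method that only updates the parameters of one model in $\mathcal H$.

### B.2. A Fixed Source Set

The decision of Algorithm 1 at step $t$ depends only on the last $2w$ steps. Suppose the target is independent of the source examples, and we cycle through a fixed i.i.d. source set of size $2w$. Any $2w$ consecutive steps then have the same law as with fresh examples. Theorems 4.1 and 4.6, with $n=\infty$ and conditional laws taken given the earlier target examples, thus hold at every step. The probability now includes the draw of the source set.

### B.3. The Null Hypothesis

Jang et al. (2022) state their null as $\bar{\mathcal T}=\mathcal S$, whereas Theorem 4.1 requires $\mathcal T_s=\mathcal S$ throughout the window. The stronger condition is needed for a guarantee that covers all discriminators. For example, let $\mathcal S$ be uniform on $\{0,1\}$, and let the target be $0$ in the first half of the window and $1$ in the second. Then $\bar{\mathcal T}=\mathcal S$, but $g_t(x)=\mathbb 1(x=x'_{t-1})$ has accuracy tending to $3/4$.
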